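# Centred cusum processes and normal errors in linear mixed effects models: a sharp characterization

Claude

*Autonomous unpublished manuscript*

## Abstract

The functional form of a linear mixed effects model (LMM) can be tested by cumulating residuals in the order of the individual predicted values. The theory of these tests assumes normal errors, while simulations have suggested that the assumption is harmless. We ask for which designs and error distributions the cusum process of a correctly specified LMM has mean zero. For one-way random effects designs, such as random intercepts, it always does. Apart from a sign-coded variant of this case, we show that in every other model with $k$ random effects it has mean zero only for normal errors, provided the errors have a finite variance and a finite $k$th moment. This holds for all cluster sizes, fixed effects and distributions of the random effects. The order $k$ is sharp: for every $k\ge3$ we construct non-normal errors, with a tail index arbitrarily close to $k$, for which the mean is exactly zero. As a consequence, the existing tests reject a correctly specified random intercept and slope model with probability tending to one under every non-normal error distribution of finite variance.

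## 1 Introduction

Consider the LMM (Laird and Ware, 1982)

$$y_i=X_i\beta+Z_ib_i+\epsilon_i,\qquad i=1,\dots,n, \tag{1}$$

where $y_i$ contains the $n_i$ outcomes of cluster $i$, and $X_i$ and $Z_i$ are the $n_i\times p$ and $n_i\times k$ design matrices of the fixed effects $\beta$ and the random effects $b_i$. The entries of $\epsilon_i$ are independent with a common distribution $F$, of mean zero and variance $\sigma^2\in(0,\infty)$. Let $H_0^O$ be the hypothesis that both design matrices are correctly specified. This hypothesis says nothing about the shape of $F$.

Cumulative sums (cusums) of residuals are a standard tool for checking regression models (Stute, 1997; Lin et al., 2002). Pan and Lin (2005) applied them to the fixed part of a mixed model. Blagus and Peterlin (2019) obtained a test of $H_0^O$ by ordering the residuals by predicted values that include the predicted random effects. Residuals and ordering then depend on the same errors, so they transformed the residuals to make the two uncorrelated. They proved validity under normality, and found no substantial inflation of the size of their sign-flipping test in a simulation with gamma errors. Peterlin et al. (2023) introduced smoothed versions of the process. Peterlin (2026a,b) covered nested and crossed factors and gave an exact calibration. These last two papers allow any distribution of the random effects, but assume normal errors for such orderings, since uncorrelated linear forms in non-normal variables can be dependent.

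Dependence alone need not move a cusum away from zero. What matters is its mean, and we ask:

> *For which designs and which error distributions is the cusum process of a correctly specified LMM centred?*

Equivalently, when is the population smoother through the plot of residuals against predicted values flat? We show that in most designs it is flat only for normal errors. We also find the exact number of moments needed for this conclusion: it is the number of random effects, and it does not depend on the cluster size.

The closest mathematical work characterizes the normal law through two linear forms that are identically distributed (Linnik, 1953), or of which one has zero regression on the other (Ramachandran and Rao, 1968, 1970; Kagan et al., 1973, Chapters 2 and 5). There the answer depends on the zeros of an exponential sum built from the coefficients. We take from this literature the use of that sum, and the form $\exp(-x^2/2\pm\eta|x|^\alpha)$ of the exceptional characteristic functions. Those theorems concern one pair of forms. A cusum pools many pairs, each shifted by fixed and random effects, and their contributions could cancel. We show that they cannot, and we bound the real zeros of the sum for all LMMs at once. The bound comes from a rank version of the theorem of FitzGerald and Horn (1977) on entrywise powers of matrices. We know of no earlier characterization of this kind for residual processes.

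Section 2 introduces notation. Sections 3 and 4 give the characterization and its sharpness. Section 5 derives the consequences for the tests, Section 6 gives examples and Section 7 concludes. All proofs are in the supplementary information at the end of the paper.

## 2 Notation and definitions

The clusters are independent and identically distributed, with $n_i\le m$ for a fixed $m$. The errors are independent of $(X_i,Z_i,b_i)$, and $\|X_i\|$ and $\|Z_ib_i\|$ have finite second moments. A fixed design is a special case. We drop the index $i$ for a generic cluster.

Let $P=ZZ^+$ be the orthogonal projection onto the column space of $Z$, and let $Q=I-P$. For a positive-definite $D$, put

$$V=ZDZ^T+\sigma^2I,\qquad H=ZDZ^TV^{-1}. \tag{2}$$

Blagus and Peterlin (2019) transform $y-X\beta$ by $J=\sigma^2V^{-1}-\tilde A\tilde B^+H$, where $\tilde A=\sigma^2H$ and $\tilde B=HVH$ are the limiting matrices of their Lemma 2. They then weight by $V^{-1/2}$. The matrix $J$ is zero on the column space of $Z$ and the identity on its orthogonal complement. Hence $J=Q$ and $V^{-1/2}J=Q/\sigma$. The projection $Q$ is also the one used by Peterlin et al. (2023).

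At the true parameters, the residuals and individual predicted values are therefore

$$r=Q(y-X\beta)=Q\epsilon,\qquad y^I=X\beta+H(y-X\beta)=U+H\epsilon,$$

where $U=X\beta+HZb$. The cusum process $\sigma^{-1}n^{-1/2}\sum_{i,j}r_{ij}I(y^I_{ij}\le t)$ has mean $\sqrt n\,\mu(t)/\sigma$, where

$$\mu(t):=E\sum_j r_j\,I(y_j^I\le t).$$

We call the process *centred* if $\mu(t)=0$ for all $t$.

In Section 3, $H$ may be any symmetric matrix, determined by the design, with eigenvalues in $[0,1]$ and the same column space as $Z$. This includes (2) with any positive-definite working value of $D$, and least squares, $H=P$. Always $QH=0$ and $|H_{jl}|\le1$.

We distinguish three types of matrices $Z$.

- **Type I:** the distinct nonzero rows are linearly independent.
- **Type II:** not type I, but these rows become linearly independent once rows of opposite sign are identified.
- **Type III:** all other matrices.

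The model is of type I if $Z$ is almost surely of type I. It is of type III if $Z$ is of type III with positive probability, and of type II otherwise.

Write $f_s(x)=\operatorname{sgn}(x)|x|^s$. Let $f_s[H]$ be the matrix with entries $f_s(H_{jl})$, and let $H^{\circ q}$ have entries $H_{jl}^q$. Define

$$\tau(s):=E\operatorname{tr}(Qf_s[H]),\quad \operatorname{Re}s>0,\qquad\qquad \tau_q:=E\operatorname{tr}(QH^{\circ q}),\quad q=2,3,\dots$$

The function $\tau$ is analytic, and $\tau(3)=\tau_3$. Finally, $\varepsilon$ denotes a single error, $\kappa_q$ its $q$th cumulant, and $\alpha=\sup\{\gamma:E|\varepsilon|^\gamma<\infty\}$ its tail index.

## 3 Centring of the process under $H_0^O$

We first state two results on matrices and then apply them to the process. The first is a strict form of the theorem of FitzGerald and Horn (1977), which Hiai (2009) extended to signed powers. Our proof follows their induction.

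**Lemma 1.** *Let $C$ be a positive-semidefinite $c\times c$ matrix, $c\ge2$, whose $2\times2$ principal submatrices are positive definite. If $s>c-2$, then $f_s[C]$ and $(|C_{jl}|^s)$ are positive definite.*

Applied to $H$, this would require an exponent that grows with the cluster size. However, we need only the trace against $Q$, and for this the rank of $Z$ is enough.

**Lemma 2.** *The following traces are nonnegative, and they are strictly positive if $Z$ is of type III:*

1. *$\operatorname{tr}(QH^{\circ q})$, for every integer $q\ge2$;*
2. *$\operatorname{tr}(Qf_s[H])$, for every real $s>\max(1,k-1)$;*
3. *$\operatorname{tr}(Qf_s[P])$, for every real $s>1$.*

The proof writes $Q$ as a positive combination of contrasts involving at most $k+1$ observations. This representation of least squares goes back to Jacobi (1841). Related eigenvalue inequalities, for matrices whose small principal submatrices are positive semidefinite, are given by Blekherman et al. (2022).

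We can now state the main result.

**Theorem 1.** *Suppose that model (1) is correctly specified.*

1. *In a model of type I, the process is centred for every $F$.*
2. *In a model of type II, the process is centred for every symmetric $F$. Conversely, if it is centred, then all odd moments of $F$ that exist are zero.*
3. *In a model of type III with $E|\varepsilon|^k<\infty$, the process is centred if and only if $F$ is normal.*

For $k\le2$, part 3 needs nothing beyond the finite variance that is part of the model. For larger $k$, the next theorem describes what a heavy-tailed exception must look like.

**Theorem 2.** *Suppose that the model is correctly specified and of type III, the process is centred, and $F$ is not normal. Then every finite moment of $F$ of integer order equals that of $N(0,\sigma^2)$, and*

$$2<\alpha\le k,\qquad E|\varepsilon|^\alpha=\infty,\qquad \tau(\alpha-1)=0.$$

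*Thus $\alpha$ lies in a finite set determined by the distribution of $H$. If $H=P$, no such $F$ exists, whatever the value of $k$.*

The last statement covers ordinary linear regression, by taking a single cluster, $X=0$, a constant $b$, and $Z$ equal to the regression matrix. For any regression matrix of type III and errors of finite variance, the plot of least squares residuals against fitted values has a flat population smoother if and only if the errors are normal.

The proofs use the Fourier transform of $\mu$ only near the origin. Smoothing the indicator at a fixed scale multiplies this transform by a characteristic function, which does not vanish near the origin. Both theorems therefore hold for smoothed processes as well.

## 4 Sharpness of the moment condition

With shrinkage, the exceptions allowed by Theorem 2 do occur. We first construct a design and an error distribution, and then combine them.

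**Lemma 3.** *Let $k\ge3$ and $k-2<s<k-1$. There is a positive-semidefinite $(k+1)\times(k+1)$ matrix $H$ of rank $k$, with $\|H\|<1$, and a vector $v$ without zero entries, such that*

$$Hv=0\qquad\text{and}\qquad f_s[H]\,v=0.$$

**Lemma 4.** *Let $k\ge3$, $k-1<\alpha<k$ and $\varsigma=-\operatorname{sgn}\sin(\pi\alpha/2)$. Let $\chi$ be even, smooth, compactly supported and equal to one on $[-4,4]$. For all small $\eta>0$,*

$$\phi(x)=\exp\{-x^2/2+\varsigma\eta|x|^\alpha\chi(x)\}$$

*is the characteristic function of a symmetric distribution with variance one and with a density asymptotic to a positive multiple of $|t|^{-1-\alpha}$. If $\varsigma=-1$, the same is true with $\chi\equiv1$.*

**Theorem 3.** *For every $k\ge3$ and every $\alpha\in(k-1,k)$ there exist*

- *a fixed $(k+1)\times k$ matrix $Z$ of type III and a positive-definite $D$,*
- *a distribution for a single fixed effects covariate, with coefficient $\beta=1$, and*
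- *a symmetric $F$ with variance one and tail index $\alpha$,*

*such that the process with $H$ given by (2) is centred for every distribution of random effects independent of the covariate. In particular, this holds for $b\sim N_k(0,D)$. If $k\equiv1$ or $2\pmod 4$, then $F$ can be chosen so that the process is centred for every $X$ and $\beta$.*

Hence, for each $k\ge3$, the order $k$ in part 3 of Theorem 1 cannot be replaced by any smaller number.

## 5 Asymptotic behaviour of the tests under $H_0^O$

We now let $n\to\infty$ and estimate the parameters. Assume that $\hat\beta$, $\hat D$ and $\hat\sigma^2$ converge in probability to $\beta$, $D$ and $\sigma^2$, and that $E(X^TV^{-1}X)$ is nonsingular. Put $e_i=y_i-X_i\hat\beta$, $\hat r_i=Q_ie_i$ and $\hat y_i^I=X_i\hat\beta+\hat H_ie_i$, and define

$$W(t)=\frac1{\hat\sigma\sqrt n}\sum_{i,j}\hat r_{ij}I(\hat y_{ij}^I\le t),\qquad T^K=\sup_t|W(t)|,\qquad T^C=\sum_{i,j}W(\hat y_{ij}^I)^2 .$$

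The $p$-values of these Kolmogorov–Smirnov and Cramér–von Mises statistics are $(1+\#\{T^*\ge T\})/(M+1)$, where $T^*$ runs over $M$ null realizations with the ordering held fixed. We consider three calibrations.

**(a)** The simulation approaches of Blagus and Peterlin (2019). The residuals $\hat r_i$ are replaced by $Q_i(\xi_i-X_i\delta)$, where $\delta$ is the generalized least squares coefficient of the $\xi_i$ on the $X_i$. Here $\xi_i$ is either $e_i$ times a scalar multiplier, or $\hat L_i\Pi_i\hat L_i^{-1}e_i$ with $\hat V_i=\hat L_i\hat L_i^T$ and $\Pi_i$ a diagonal matrix of multipliers. All multipliers are independent, with mean zero and variance one.

**(b)** Their sign-flipping approach, which refits the model to $X_i\hat\beta+\xi_i$. Here we assume that the refitted estimates of $\beta$ and $\sigma^2$ are also consistent.

**(c)** The Gaussian draws and the rotations of Peterlin (2026a,b). These use the residuals $Ry$, where $R$ projects off all fixed and random design columns. The null realizations use $R\xi$ with $\xi$ standard normal, rescaled for rotations to the length of $Ry$.

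**Theorem 4.** *Suppose that the model is correctly specified and that the process is not centred. Under each of (a), (b) and (c), and for fixed $M$, both $p$-values equal $1/(M+1)$ with probability tending to one. In particular, this holds in every model of type III for every non-normal $F$ with $E|\varepsilon|^k<\infty$.*

## 6 Examples

**Example I: random intercepts.** A single random intercept, nested random intercepts, and a random intercept with a random slope on a binary covariate are all of type I. A lone random slope on a covariate that takes both values $\pm1$ within a cluster is of type II.

**Example II: random intercept and slope.** If the covariate takes at least three values within a cluster with positive probability, the model is of type III with $k=2$. Under the assumptions of Theorem 4, the limiting rejection probability is then one for every non-normal $F$. This includes the gamma errors of Example II of Blagus and Peterlin (2019), so the robustness observed there cannot persist as $n$ grows.

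The drift can be small. If $E|\varepsilon|^3<\infty$, expanding the square and using $QH=0$ gives

$$\int t^2\,d\mu(t)=E\sum_jr_j(y_j^I)^2=\kappa_3\tau_2,\qquad 0<\tau_2\le E\sum_jH_{jj}^2 .$$

For three visits at times $-1,0,1$ and $D=\sigma^2\operatorname{diag}(1/3,1/2)$, we have $H=P/2$ and $\tau_2=1/24$. With comparable leverages, the upper bound is of order $k^2/n_i$. This suggests why simulations with at most 75 clusters did not reveal the drift.

**Example III: crossed random intercepts.** Treat the whole data set as one cluster. The rows of $Z$ correspond to the edges of the graph that joins each subject to the items it meets. The distinct rows are linearly independent exactly when this graph has no cycle. As soon as two subjects share two items, the design is therefore of type III, and among errors with all moments finite only normal errors centre the process.

## 7 Discussion and Conclusions

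Outside one-way designs and their signed variants, a cusum test for the entire LMM is also a consistent test of normality of the errors, among distributions with $k$ moments. This affects the usual reading of the plots, in which rejection by the overall process alone is attributed to the random effects design matrix. Adding a random slope that is really needed can move a model from type I to type III. With non-normal errors and enough clusters, the overall test then keeps rejecting after the correct model has been reached.

The results have three limitations. Centring is necessary for valid calibration, but we have not shown that it is sufficient for any particular resampling scheme. Theorem 4 concerns many independent clusters of bounded size, and says nothing about cluster sizes that grow with $n$. Finally, for $k\equiv0$ or $3\pmod4$, Theorem 3 uses a particular unbounded covariate. We do not know whether fewer moments suffice for these $k$ when the covariates are bounded and the random effects are normal.

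## Supplementary information

### S1 Proof of Lemma 1

We prove both statements together by induction on $c$. The case $c=2$ follows from $C_{12}^2<C_{11}C_{22}$.

Let $c\ge3$, so that $s>1$. Let $g$ be either $f_s$ or $|\cdot|^s$. Then $g$ is multiplicative and continuously differentiable, and $g'$ is $s$ times the other function with exponent $s-1$.

Let $\zeta$ be the last column of $C$ divided by $\sqrt{C_{cc}}$, and put $B=C-\zeta\zeta^T$. This matrix is positive semidefinite, its last row and column vanish, and its other diagonal entries are positive. With $C_\lambda=\lambda C+(1-\lambda)\zeta\zeta^T$ and $\circ$ the entrywise product,

$$g[C]=g(\zeta)g(\zeta)^T+\int_0^1B\circ g'[C_\lambda]\,d\lambda .$$

For $\lambda>0$ we have $C_\lambda\succeq\lambda C$. By induction, the leading $(c-1)\times(c-1)$ block of $g'[C_\lambda]$ is positive definite. By the Schur product theorem, so is its entrywise product with the corresponding block of $B$, which has a positive diagonal.

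Hence $x^Tg[C]x\ge0$, and equality forces $x_1=\dots=x_{c-1}=0$. Since $g(\zeta_c)\ne0$, it then forces $x_c=0$. ∎

### S2 Proof of Lemma 2

Write $H=GG^T$, where $G$ has full column rank $d\le k$ and rows $g_j$. The cases $H=0$ and $Q=0$ are trivial, so we exclude them. The rows of $G$ and of $Z$ satisfy the same linear relations.

Call a minimal linearly dependent set $C$ of rows a *circuit*. It has at most $k+1$ elements. It carries a relation $\sum_{j\in C}a_jg_j=0$ with all $a_j\ne0$, unique up to a scalar. Let $a_C$ be this vector, padded with zeros. Call a circuit *trivial* if it is a zero row or a pair with $g_j=\pm g_l$. Then $Z$ is of type III exactly when some circuit is nontrivial.

For a set $S$ of $d+1$ rows, define the vector $a^S$ by $x^Ta^S=\det[x,G]_S$, the minor on the rows in $S$. The Cauchy–Binet formula gives

$$\sum_S(x^Ta^S)^2=\det\big([x,G]^T[x,G]\big)=\det(G^TG)\,x^TQx .$$

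If $a^S\ne0$, the rows in $S$ have rank $d$, and $a^S$ is their unique relation. It is thus a multiple of some $a_C$. Every circuit arises in this way: remove one of its rows, extend the rest to a basis, and put the row back. Therefore

$$Q=\sum_C w_C\,a_Ca_C^T\qquad\text{with all }w_C>0 .$$

For parts 1 and 2, it remains to show that each circuit contributes a nonnegative amount, and that a nontrivial circuit contributes a positive amount.

*Part 1.* We have $a_C^TH^{\circ q}a_C=\|\sum_ja_jg_j^{\otimes q}\|^2\ge0$. If this is zero, then $\sum_ja_j(g_j^Tx)^{q-1}g_j=0$ for every $x$. By uniqueness of the relation, $(g_j^Tx)^{q-1}$ is the same for all $j\in C$. So $g_j=\pm g_l$ for all $j,l\in C$, and $C$ is trivial.

*Part 2.* A zero row contributes zero. If $C=\{j,l\}$ with $g_j=cg_l$, take $a_C=(1,-c)$. Then

$$a_C^Tf_s[H]a_C=H_{ll}^s\{f_s(c)-c\}^2,$$

which is positive unless $|c|=1$. If $|C|\ge3$, the rows in $C$ are nonzero and pairwise nonproportional. Since $s>k-1\ge|C|-2$, Lemma 1 shows that the submatrix of $f_s[H]$ indexed by $C$ is positive definite.

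*Part 3.* Using $P_{jj}=\sum_lP_{jl}^2$,

$$\operatorname{tr}(Qf_s[P])=\sum_jP_{jj}^s-\sum_{j,l}|P_{jl}|^{s+1}=\sum_{j,l}P_{jl}^2\Big\{\frac{P_{jj}^{s-1}+P_{ll}^{s-1}}2-|P_{jl}|^{s-1}\Big\}.$$

Each term is nonnegative, because $P_{jl}^2\le P_{jj}P_{ll}$. A term vanishes exactly when $P_{jl}=0$ or $|P_{jl}|=P_{jj}=P_{ll}$, and this condition does not involve $s$. For type III, the sum is positive at $s=3$ by part 1. It is therefore positive for all $s>1$. ∎

### S3 Proof of Theorem 2

Rescale so that $\sigma=1$. Let $\phi$ be the characteristic function of $F$, and let $\psi=\log\phi$ on an interval around zero on which $\phi$ does not vanish. Condition on $(X,Z,b)$ and use $E(\varepsilon e^{\mathrm ix\varepsilon})=-\mathrm i\phi'(x)$. For $\omega$ in that interval, taken symmetric,

$$\mathrm i\int e^{\mathrm i\omega t}d\mu(t)=E\sum_jw_j(\omega)\sum_lQ_{jl}\,\psi'(\omega H_{jl}),\qquad w_j(\omega)=e^{\mathrm i\omega U_j}\prod_l\phi(\omega H_{jl}). \tag{3}$$

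Since $\sum_lQ_{jl}H_{jl}=0$ for each $j$, we may replace $\psi'$ in (3) by $\rho(x)=\psi'(x)+x$. Also $|w_j(\omega)-1|\le|\omega|(|U_j|+m)$. Centring therefore implies that, for a constant $K$ and all small $\omega>0$,

$$\Big|E\sum_{j,l}Q_{jl}\,\rho(\omega H_{jl})\Big|\le K\omega\sup_{|x|\le\omega}|\rho(x)|. \tag{4}$$

*Step 1: the finite moments.* Let $q\ge3$ and $E|\varepsilon|^q<\infty$, and suppose that the cumulants of orders $3,\dots,q-1$ vanish. Then

$$\rho(x)=\frac{\mathrm i^q\kappa_q}{(q-1)!}x^{q-1}+o(|x|^{q-1}).$$

Dividing (4) by $\omega^{q-1}$ and letting $\omega\downarrow0$ gives $\kappa_q\tau_{q-1}=0$. By Lemma 2, $\tau_{q-1}>0$, so $\kappa_q=0$. By induction, all finite moments of integer order are those of $N(0,1)$. The normal law is determined by its moments and $F$ is not normal, so $2\le\alpha<\infty$.

*Step 2: gaining one order.* Let $\zeta\sim N(0,1)$ and $\phi_0(x)=e^{-x^2/2}$. By Step 1 and Taylor's theorem, for every $\gamma<\alpha$,

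$$\phi-\phi_0=O(|x|^\gamma),\qquad \phi'-\phi_0'=O(|x|^{\gamma-1})\qquad(x\to0).$$

Since $\phi=1+O(x^2)$, it follows that

$$\rho=\frac{\phi'-\phi_0'+x(\phi-\phi_0)}{\phi}=\phi'-\phi_0'+O(|x|^{\gamma+1}).$$

Define

$$u(x)=E\{\varepsilon\sin(x\varepsilon)\}-E\{\zeta\sin(x\zeta)\}=-\operatorname{Re}(\phi'-\phi_0')(x),\qquad \Lambda(\omega)=E\sum_{j,l}Q_{jl}\,u(\omega H_{jl}).$$

Both functions are bounded, and $u$ is odd. For every $\gamma<\alpha$ we have $u(x)=O(|x|^{\gamma-1})$, whereas (4) gives the stronger bound $\Lambda(\omega)=O(\omega^\gamma)$.

*Step 3: Mellin transforms.* Write $\tilde h(s)=\int_0^\infty h(\omega)\omega^{-s-1}d\omega$. By Step 2, $\tilde u$ is analytic for $0<\operatorname{Re}s<\alpha-1$, and $\tilde\Lambda$ is analytic in the wider strip $0<\operatorname{Re}s<\alpha$. In the narrower strip, Fubini's theorem and the oddness of $u$ give

$$\tilde\Lambda(s)=\tau(s)\tilde u(s).$$

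For $0<\operatorname{Re}s<1$ we have the absolutely convergent integral

$$\int_0^\infty\sin(\omega x)\,\omega^{-s-1}d\omega=\frac{f_s(x)}{A(s)},\qquad A(s)=\frac2\pi\Gamma(1+s)\cos\frac{\pi s}2 .$$

Hence $E|\varepsilon|^{s+1}-E|\zeta|^{s+1}=A(s)\tilde u(s)$ there, and by analytic continuation for $0<\operatorname{Re}s<\alpha-1$. The function $\tau$ is not identically zero, because $\tau(3)>0$. Therefore

$$E|\varepsilon|^{s+1}=E|\zeta|^{s+1}+\frac{A(s)\tilde\Lambda(s)}{\tau(s)}, \tag{5}$$

and the right side is meromorphic for $0<\operatorname{Re}s<\alpha$.

*Step 4: the singularity.* Landau's theorem states that the Laplace transform of a positive measure is singular at the real point of its abscissa of convergence (Widder, 1941, Chapter II, Theorem 5b). Apply it to the law of $\log|\varepsilon|$ on $\{|\varepsilon|>1\}$. The contribution of $\{|\varepsilon|\le1\}$ is analytic for $\operatorname{Re}s>-1$. So the left side of (5) has no analytic continuation to a neighbourhood of $s=\alpha-1$.

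The right side must then have a pole at this point, which requires $\tau(\alpha-1)=0$. The pole also gives $E|\varepsilon|^\gamma\to\infty$ as $\gamma\uparrow\alpha$. Thus $E|\varepsilon|^\alpha=\infty$, and so $\alpha>2$.

Part 2 of Lemma 2 now gives $\alpha\le k$. The analytic function $\tau$ has finitely many zeros in $[1,k-1]$. If $H=P$, part 3 of Lemma 2 contradicts $\tau(\alpha-1)=0$. ∎

### S4 Proof of Theorem 1

*Part 3.* For normal errors, $Q\epsilon$ and $H\epsilon$ are independent given $(X,Z,b)$, so $\mu=0$. For the converse, Theorem 2 shows that a non-normal $F$ that centres the process has $E|\varepsilon|^k=\infty$.

*Parts 1 and 2.* Group the nonzero rows of $Z$ into classes of rows that are equal up to sign. Let $\varsigma_j=\pm1$ be the sign of row $j$ relative to a representative of its class. In type I all signs are positive. The representatives are linearly independent, so the signed indicators of the classes span the column space of $Z$. Thus $P_{jl}=\varsigma_j\varsigma_l/\nu$ within a class of size $\nu$, and $P_{jl}=0$ otherwise.

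Condition on $(X,Z,b)$. In type I, or if $F$ is symmetric, the variables $\varsigma_j\epsilon_j$ are independent and identically distributed. Exchangeability within classes gives $E(\epsilon\mid P\epsilon)=P\epsilon$. Since $H\epsilon=HP\epsilon$, we obtain $\mu=0$.

For the converse in type II, note that $H_{jl}=\varsigma_j\varsigma_lH_{jj}$ within a class. Let $c_j$ be the fraction of the class of $j$ whose sign is opposite to that of $j$, with $c_j=0$ for zero rows. Then

$$\sum_lQ_{jl}\psi'(\omega H_{jl})=c_j\{\psi'(\omega H_{jj})+\psi'(-\omega H_{jj})\}.$$

Suppose that $\kappa_q$ is the first nonzero finite cumulant of odd order. Then (3) equals

$$\frac{2\,\mathrm i^q\kappa_q}{(q-1)!}\,\omega^{q-1}E\sum_jc_jH_{jj}^{q-1}+o(|\omega|^{q-1}).$$

The expectation is positive in type II, so $\mu\ne0$. Centring thus forces all finite odd cumulants, and hence all finite odd moments, to vanish. ∎

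### S5 Proof of Lemma 3

Let $u_j=j$ for $j=1,\dots,k+1$, and let $u^q$ be the vector with entries $u_j^q$. Let $a$ be a unit vector orthogonal to $u^0,\dots,u^{k-1}$. Vandermonde minors do not vanish, so $a$ has no zero entries. For $0\le\lambda\le1$ put

$$h_\lambda(x)=1+x+\lambda\sum_{q=2}^{k-1}\frac{x^q}{q!},\qquad h_\lambda(x)^s=\sum_{q\ge0}c_q(\lambda)x^q .$$

The polynomial $h_\lambda-1$ has nonnegative coefficients, and $\binom sq>0$ for $q\le k-1$. The binomial series therefore gives $c_q(\lambda)\ge\binom sq>0$ for $q\le k-1$.

The next coefficient changes sign. Indeed $c_k(0)=\binom sk<0$, while $h_1(x)=e^x-x^k/k!+O(x^{k+1})$ gives $c_k(1)=(s^k-s)/k!>0$. Fix $\lambda_0>0$ with $c_k(\lambda_0)<0$.

For $\lambda\in[\lambda_0,1]$ and $\eta>0$, let $G=(h_\lambda(\eta u_ju_l))_{j,l}$. This matrix has positive entries, and it is positive semidefinite with kernel spanned by $a$. Let $\mathcal V=[u^0,\dots,u^k]$. As $\eta\downarrow0$, uniformly in $\lambda$,

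$$\mathcal V^{-1}f_s[G]\,\mathcal V^{-T}=\operatorname{diag}\big(c_q(\lambda)\eta^q\big)_{q=0}^k+O(\eta^{k+1}). \tag{6}$$

Dividing row $q$ by $\eta^q$ gives $\operatorname{diag}(c_q(\lambda))+O(\eta)$. For small $\eta$, its determinant is negative at $\lambda_0$ and positive at $1$. So for some $\lambda$ there is a unit vector $a'$ with $f_s[G]a'=0$.

The first $k$ rows of (6), applied to $\mathcal V^Ta'$, show that $(u^q)^Ta'=O(\eta)$ for $q\le k-1$. After a choice of sign, $a'\to a$ as $\eta\downarrow0$. Fix $\eta$ so small that $a_j'/a_j>0$ for all $j$, and put

$$\Delta=\operatorname{diag}\big((a_j'/a_j)^{1/(s-1)}\big),\qquad H=\theta\,\Delta G\Delta,\qquad v=\Delta^{-1}a,$$

with $\theta>0$ small enough that $\|H\|<1$. Then $Hv=0$, and

$$f_s[H]v=\theta^s\Delta^sf_s[G]\Delta^{s-1}a=\theta^s\Delta^sf_s[G]a'=0 .\qquad∎$$

### S6 Proof of Lemma 4

Write

$$\phi(x)=e^{-x^2/2}+\eta\{\varsigma|x|^\alpha e^{-x^2/2}+\varrho_\eta(x)\}.$$

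The inverse Fourier transform of $|x|^\alpha e^{-x^2/2}$ is bounded, and as $|t|\to\infty$ it is asymptotic to

$$-\pi^{-1}\Gamma(\alpha+1)\sin(\pi\alpha/2)\,|t|^{-1-\alpha}$$

(Lighthill, 1958, Chapter 4).

Near zero, $\varrho_\eta(x)=e^{-x^2/2}\sum_{q\ge2}\varsigma^q\eta^{q-1}|x|^{q\alpha}/q!$, and $2\alpha>k+1$. Thus $\varrho_\eta$ has $k+1$ continuous derivatives. For both permitted choices of $\chi$, these derivatives are bounded by a polynomial times $e^{-x^2/2}$, uniformly in $0<\eta\le1$. The inverse transform of $\varrho_\eta$ is therefore $O((1+|t|)^{-k-1})$, uniformly in $\eta$.

It follows that the inverse transform of $\phi$ is the standard normal density plus $\eta g_\eta(t)$. The functions $g_\eta$ are uniformly bounded. Because $k>\alpha$, the product $|t|^{1+\alpha}g_\eta(t)$ tends to a positive constant as $|t|\to\infty$, uniformly in $\eta$.

The sum is thus positive outside a fixed compact interval, and for small $\eta$ also inside it. It is even and integrates to $\phi(0)=1$. The variance is one, since $\phi(x)=1-x^2/2+o(x^2)$. ∎

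### S7 Proof of Theorem 3

Take $H$ and $v$ from Lemma 3 with $s=\alpha-1$, and take $F$ from Lemma 4. Let the columns of $Z$ be a basis of the column space of $H$. Its $k+1\ge4$ rows form a circuit, because $v$ has no zero entries. So $Z$ is of type III.

The matrix $D=Z^+H(I-H)^{-1}(Z^+)^T$ is positive definite and satisfies $ZDZ^T=H(I-H)^{-1}$. Hence (2) holds with $\sigma=1$, and $Q=vv^T/\|v\|^2$.

The function $\phi$ has no zeros, so (3) holds for all $\omega$. On $[-4,4]$ we have $\psi'(x)=-x+\varsigma\eta\alpha f_s(x)$. For $|\omega|\le4$ and every $j$, it follows that

$$\sum_lQ_{jl}\psi'(\omega H_{jl})=\frac{v_j}{\|v\|^2}\Big\{-\omega(Hv)_j+\varsigma\eta\alpha f_s(\omega)\,(f_s[H]v)_j\Big\}=0. \tag{7}$$

Let the entries of the single column $X$ be independent, with density proportional to $(\sin t/t)^4$. This distribution has finite variance, and its characteristic function vanishes outside $[-4,4]$. Thus $Ew_j(\omega)=0$ for $|\omega|>4$. As $Q$ and $H$ are fixed, (3) vanishes for every $\omega$, and $\mu=0$.

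If $k\equiv1$ or $2\pmod4$, then $\varsigma=-1$ and we may take $\chi\equiv1$. Then (7) holds for all $\omega$, and nothing is required of $X$ or $\beta$. ∎

### S8 Proof of Theorem 4

Vectors without an index are now stacked over the clusters, $Q$ is block diagonal, and $N=\sum_in_i\le mn$.

*The observed statistics.* Consistency of $\hat\beta$ gives $\|\hat r-r\|=o_P(\sqrt n)$. This also holds for $\hat r=Ry$. Indeed $Q-R$ is a projection of rank at most $p$, so $E\|Ry-r\|^2\le p\sigma^2$.

Suppose that $\hat D/\hat\sigma^2$ lies between $(1-\theta)D/\sigma^2$ and $(1+\theta)D/\sigma^2$ in the semidefinite order, with $0<\theta<1$. Since $I-H_i=(I+Z_iDZ_i^T/\sigma^2)^{-1}$, we then have $\|\hat H_i-H_i\|\le\theta/(1-\theta)$ for all $i$. Hence $\max_i\|\hat H_i-H_i\|=o_P(1)$, and $\|\hat y^I-y^I\|=o_P(\sqrt n)$.

Choose a smooth, compactly supported $g$ with $\int g\,d\mu\ne0$. By the Cauchy–Schwarz inequality and the law of large numbers,

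$$\frac1{\sqrt n}\int g\,dW=\frac1{n\hat\sigma}\sum_{i,j}\hat r_{ij}\,g(\hat y_{ij}^I)\ \xrightarrow{P}\ \frac1\sigma\int g\,d\mu .$$

Integration by parts gives $|\int g\,dW|\le T^K\int|g'|$. So for some $c>0$ we have $T^K\ge c\sqrt n$ with probability tending to one.

At each jump, $W(t)^2-W(t-)^2\le2|W(t)|\,|W(t)-W(t-)|$. Summing over the jumps and applying the Cauchy–Schwarz inequality,

$$(T^K)^2\le2\,(T^C)^{1/2}\,\frac{\|\hat r\|}{\hat\sigma\sqrt n}.$$

The last factor is $O_P(1)$ and converges to a positive constant. So for some $c'>0$ we have $T^C\ge c'n^2$ with probability tending to one.

*The null realizations.* Write $E^*$ for expectation given the data. We claim that in each case the simulated residuals are, up to a scalar factor of order $O_P(1)$, equal to $Q\xi$ plus a vector of norm $o_P(\sqrt n)$. Here the $\xi_i$ are conditionally independent and centred, and $\sum_iE^*\|Q_i\xi_i\|^2=O_P(n)$.

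In (a) and (b), we have $Q_i\preceq\hat\sigma^2\hat V_i^{-1}$ and $E^*\xi_i^T\hat V_i^{-1}\xi_i=e_i^T\hat V_i^{-1}e_i$. Hence $E^*\|Q_i\xi_i\|^2\le\|e_i\|^2$. In (a), moreover,

$$E^*\Big\|\frac1n\sum_iX_i^T\hat V_i^{-1}\xi_i\Big\|^2\le\hat\sigma^{-4}\,\frac{\max_i\|X_i\|^2}{n}\cdot\frac{\|e\|^2}{n}=o_P(1),$$

so $\delta=o_P(1)$. In (b), the change in the estimate of $\beta$ is $o_P(1)$ by assumption.

In (c), $E^*\|(Q-R)\xi\|^2\le p$. Since $\mu\ne0$, the rank of $R$ is of order $n$, so both $\|Ry\|^2$ and $\|R\xi\|^2$ are of exact order $n$ in probability. This proves the claim.

Fix a position $j\le m$. Given the data, $\sum_i(Q_i\xi_i)_jI(\hat y_{ij}^I\le t)$ is a partial sum, in a fixed order, of independent centred variables. By Kolmogorov's inequality, its supremum over $t$ is $O_P(\sqrt n)$. A vector of norm $o_P(\sqrt n)$ changes any partial sum by at most $o_P(n)$. Therefore

$$T^{K*}=o_P(\sqrt n),\qquad T^{C*}\le N(T^{K*})^2=o_P(n^2).$$

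With probability tending to one, each observed statistic exceeds all $M$ of its simulated values. The last assertion of the theorem follows from Theorem 1. ∎
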